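# Threshold Saturation by Cyclic Lifting for Individual Locally Sparse Codes over the BEC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that cyclic lifting closes the gap between belief propagation (BP) and maximum a posteriori (MAP) decoding for individual sparse-graph codes over the binary erasure channel (BEC). The base codes may be any sequence of Tanner graphs with bounded degrees, few short cycles, and no small dense subgraphs. For a large base graph, we obtain quasi-cyclic lifts whose integrated BP erasure curve exceeds the integrated MAP curve of any cover of that graph by at most a prescribed $\delta$, at all erasure probabilities simultaneously. If the circulant shifts are drawn from a wide two-parameter progression and the circulant size is at least exponential in the base length, no termination or shortening is needed. If the shifts are independent and uniform and the circulant size is sufficiently large, shortening a fraction $\delta$ of the bits suffices with high probability. The proof replaces density evolution by assignment duality: prices in an auction between erased bits and checks define a decoding order, and random shifts make the ties in that order sparse enough to peel. The results concern average bit erasure, and the sufficient sizes are far from practical.

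## 1. Introduction

Spatial coupling raises the BP threshold of an LDPC ensemble to its MAP or potential threshold [1–4]. These theorems analyze the density-evolution recursion of an ensemble and start decoding from known bits. Multidimensional coupling [5] reduces the region that must be known. Kasai [6] recently proved, for density evolution, that a bounded shortened region suffices in every fixed dimension.

A bounded region suggests a different use of coupling. If the number of bits per position is also fixed, then the channel occasionally delivers such a region without any erasure. A large unterminated array can therefore start itself. A time-invariant unterminated array is a graph cover of one base code, and it can be arranged to be quasi-cyclic. We ask how well BP can perform on the covers of a given code.

Density evolution cannot answer this question, because a graph and its covers have the same computation trees. We show that, for locally sparse codes, BP on suitable cyclic covers performs asymptotically as well as MAP decoding on the best cover.

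### 1.1 Main results

Tanner graphs are simple and have maximum degree at most a fixed $\Delta\ge2$. A base graph $H=H_M$ has $M$ variables and no isolated vertices. A graph is *$\beta$-sparse* if every vertex set $U$ spans at most $(1+\beta)|U|$ edges.

**Definition 1.1 (Locally sparse sequence).** A sequence $(H_M)$ with $M\to\infty$ is *locally sparse* if:

- **(S1)** for each $t$, only $o(M)$ vertices have a cycle in their ball of radius $t$;
- **(S2)** for each $\beta>0$ there is $\alpha>0$ such that, for large $M$, every subgraph with at most $\alpha M$ vertices is $\beta$-sparse.

Both conditions hold with high probability for bounded-degree configuration ensembles and for random lifts of a fixed protograph, conditioned on being simple. Indeed, the expected number of cycles of a fixed length is bounded, and the expected number of $j$-vertex sets violating (S2) is at most $(C(j/M)^\beta)^j$.

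Let $\Gamma$ be a finite Tanner graph with $n$ variables, and let $\omega$ be the set erased by the BEC$(\epsilon)$. A stopping set is a set of variables that no check meets exactly once. BP, run until it stops, leaves the largest stopping set $S(\omega)\subseteq\omega$. Write $\epsilon h^{\rm BP}_\Gamma(\epsilon)$ and $\epsilon h^{\rm MAP}_\Gamma(\epsilon)$ for the average bit-erasure probabilities of the two decoders. The functions $h^{\rm BP}_\Gamma\ge h^{\rm MAP}_\Gamma$ are nondecreasing. The area theorem [7, 8] states that

$$
\mathsf H_\Gamma(\epsilon):=\int_0^\epsilon h^{\rm MAP}_\Gamma(x)\,dx=\frac1n\,\mathbb E\operatorname{nullity}(\omega),
$$

where the nullity is that of the parity-check columns indexed by $\omega$. This is the conditional entropy per bit.

A finite cover of $H$ replaces each vertex by the same number of copies and each edge by a perfect matching.

**Definition 1.2 (Saturation).** A graph $\Gamma$ is *$\delta$-saturated over $H$* if

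$$
\int_0^\epsilon h^{\rm BP}_\Gamma(x)\,dx\le \mathsf H_{\Gamma'}(\epsilon)+\delta
\tag{1}
$$

for every $\epsilon\in[0,1]$ and every finite cover $\Gamma'$ of $H$.

Given labels $s_e$ in an abelian group $\mathbb A$, the *lift* has vertices $(x,y)$, with $x\in H$ and $y\in\mathbb A$. Each edge $e=vc$, from a variable $v$ to a check $c$, gives edges from $(v,y)$ to $(c,y+s_e)$. For $\mathbb A=\mathbb Z/N\mathbb Z$, this is the quasi-cyclic code with circulant size $N$ and shifts $s_e$. Write $Q_r(\mathbf i)=\{\mathbf j\in\mathbb Z^d:\|\mathbf j-\mathbf i\|_\infty\le r\}$ and $Q_r=Q_r(0)$.

**Theorem 1.3 (Saturation without shortening).** Fix $d\ge2$ and $\delta>0$. There is $w_0=w_0(\Delta,d,\delta)$ such that, for every locally sparse sequence and every integer $w\ge w_0$, there is a constant $C$ with the following property. Give the edges of $H_M$ independent uniform offsets $\mathbf a_e\in Q_w$. With probability tending to one as $M\to\infty$, the lift with labels $\pi(\mathbf a_e)$ is $\delta$-saturated over $H_M$ for every homomorphism $\pi$ from $\mathbb Z^d$ to a finite abelian group that is injective on $Q_L$ for some integer $L\ge e^{CM}$.

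Quasi-cyclic codes arise from $d=2$, $\pi(i,j)=i+(2L+1)j \bmod N$, and any $N\ge(2L+1)^2$. There is no upper bound on $N$, so the base graph may stay fixed while the length grows.

**Theorem 1.4 (Independent uniform shifts).** Fix a locally sparse sequence and $\delta>0$. For every sufficiently large $M$, the following holds with probability tending to one as $N\to\infty$. The lift of $H_M$ with independent uniform shifts in $\mathbb Z/N\mathbb Z$ has a set of at most $\delta MN$ variables whose shortening gives a graph that is $\delta$-saturated over $H_M$.

Shortening fixes variables to zero and deletes them from the graph. The shortened set depends on the code alone.

Two choices of $\Gamma'$ explain (1). In Theorem 1.3, the choice $\Gamma'=\Gamma$ gives

$$
\int_0^1\bigl|h^{\rm BP}_\Gamma(\epsilon)-h^{\rm MAP}_\Gamma(\epsilon)\bigr|\,d\epsilon\le\delta .
$$

This comparison includes error floors and the region above threshold. The choice $\Gamma'=H$ gives $(\epsilon_*-\epsilon)h^{\rm BP}_\Gamma(\epsilon)\le\mathsf H_H(\epsilon_*)+\delta$ for $\epsilon<\epsilon_*$. Letting $\delta$ decrease slowly with $M$ proves the next statement.

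**Corollary 1.5 (Thresholds).** If $(H_M)$ is locally sparse and $\mathsf H_{H_M}(\epsilon_*)\to0$, then there are unshortened quasi-cyclic lifts of the $H_M$ whose BP bit-erasure probabilities vanish at every $\epsilon<\epsilon_*$.

These lifts have the degree distributions and design rates of their base graphs. For typical $(3,6)$-regular base graphs, the MAP threshold is approximately $0.48815$ [8]. The computation tree of the same lifts has threshold approximately $0.42944$.

### 1.2 An outline of the proof

**1. Reduction to Hall's condition.** The excess of a set of variables is its size minus the number of its checks. If BP stops at a set of nearly maximum excess, then its integrated erasure curve is nearly optimal (area criterion; Theorem 2.2).

**2. A reference set.** A local auction finds an erased set $R$ of nearly maximum excess. After $R$ and its checks are removed, the remaining erasures satisfy Hall's condition with slack, up to a small error (Lemma 3.3). We must show that BP recovers almost all of them.

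**3. Advancement of a flat boundary.** Fix a direction and charge each edge its offset in that direction. Auction prices then define levels. Almost every variable is assigned to checks whose other unknowns lie at the same or lower levels. Random offsets make each level nearly a forest. A stopping set with Hall slack has too many edges to be nearly a forest, so the levels are recovered in succession (Proposition 3.6).

**4. A seed from the channel.** A large decoded ball expands unless the nearby noise is atypical. For $d\ge2$, the typical locations percolate. Their cluster contains a ball with no erasures, from which decoding spreads (Section 4).

**5. Uniform shifts.** A suitable multiplier makes independent shifts approximate the offsets of a coupled ring. Shortening a short arc of that ring starts the boundary of Step 3 (Section 5).

### 1.3 Relation to previous work

There are three contributions.

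1. Proposition 3.6 proves boundary advancement for an individual base graph at a fixed section size, without a recursion or a potential.
2. Theorem 1.3 identifies the asymptotically optimal erasure curve among all covers and attains it by BP without shortening.
3. Theorem 1.4 attains it in the usual random-shift ensemble with an arbitrarily small shortened fraction.

The closest work is [6]. Its argument from flat boundaries to balls is used here in Lemma 4.1. Its theorems, like the vector theorem of [3], assume a potential condition and concern density evolution, in which the section size tends to infinity first. The survey [9] lists a general proof of threshold saturation for structured coupled codes as open. We treat time-invariant codes with wide random offsets on the BEC. Prescribed narrow edge spreadings are not covered.

Walzer [10] proved that coupled random hypergraphs peel close to the orientability threshold, using density evolution. Our area argument follows the accounting of the Maxwell construction [8]. The auction is the classical one [11, 12], and local approximation of maximum matchings is due to [13, 14]. Separating matchings by random weights is the idea of the isolation lemma [15]. Assignment duals also serve as offsets in the structural analysis of differential-algebraic equations [16].

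Growth from a rare initial droplet comes from bootstrap percolation [17, 18]. The connection between quasi-cyclic and convolutional codes is developed in [19], and cyclic lifts of already lifted protographs are studied in [20].

## 2. Preliminaries and a common sufficient condition

Both main theorems follow from a criterion on the set left by BP. We prove it first, and then record how local computations pass between covers.

**Definition 2.1 (Excess, deficiency, and gap).** Let $\partial U$ be the set of neighbors of $U$. For sets of variables in a finite graph $\Gamma$ with $n$ variables, put

$$
f(U)=|U|-|\partial U|,\qquad \operatorname{def}(\omega)=\max_{U\subseteq\omega}f(U),\qquad D_\Gamma(\epsilon)=\frac1n\mathbb E\operatorname{def}(\omega),
$$

$$
\operatorname{gap}(\Gamma)=\frac1n\int_0^1\mathbb E\bigl[\operatorname{def}(\omega)-f(S(\omega))\bigr]\,d\epsilon .
$$

The columns indexed by $U$ have rank at most $|\partial U|$. Hence $D_\Gamma\le\mathsf H_\Gamma$.

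A peeling step removes one variable and at least one neighboring check, so it does not decrease $f$. Let $R,\omega'\subseteq\omega$. Peeling $S(\omega')\cup(R\cap\omega')$ ends at $S(\omega')$. Deleting a variable lowers $f$ by at most one, and adding a variable lowers it by at most $\Delta$. Therefore

$$
\operatorname{def}(\omega')-f(S(\omega'))\le\operatorname{def}(\omega)-f(R)+|\omega\setminus\omega'|+\Delta|S(\omega')\setminus R|.
\tag{2}
$$

**Theorem 2.2 (Area criterion).** For every $\delta>0$ there are $\tau>0$ and an integer $b$, depending only on $\Delta$ and $\delta$, with the following property. Suppose that $\operatorname{gap}(\Gamma)\le\tau$ and that at most $\tau n$ variables have a cycle in their ball of radius $2b$. Then

$$
\int_0^\epsilon h_\Gamma^{\rm BP}(x)\,dx\le D_\Gamma(\epsilon)+\delta\qquad(0\le\epsilon\le1).
$$

An additional erasure that BP cannot recover usually adds a small tree to the stopping set. Such a tree raises the excess, and this lets us charge it to the growth of $D_\Gamma$.

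*Proof.* Put $A_v=S(\omega\cup\{v\})\setminus S(\omega\setminus\{v\})$. This set does not depend on whether $v$ is erased. It is nonempty exactly when it contains $v$. Thus

$$
h^{\rm BP}_\Gamma(\epsilon)=\frac1n\sum_v\Pr(A_v\neq\emptyset),\qquad
\frac{d}{d\epsilon}\mathbb E|S(\omega)|=\sum_v\mathbb E|A_v|.
$$

Call $v$ *simple* if $1\le|A_v|\le b$ and its ball of radius $2b$ is a tree. Let $h_b(\epsilon)$ be the expected fraction of simple variables. The second identity and Markov's inequality give

$$
\int_0^1(h_\Gamma^{\rm BP}-h_b)\le 1/b+\tau.
\tag{3}
$$

Let $N_v=\partial A_v\setminus\partial S(\omega\setminus\{v\})$. Every check in $N_v$ has at least two neighbors in $A_v$. The graph on $A_v\cup N_v$ is connected, because a component missing $v$ would enlarge the stopping set $S(\omega\setminus\{v\})$. For simple $v$ it lies in the ball of radius $2b$ and is a tree. Counting its edges gives $2|N_v|\le|A_v|+|N_v|-1$, so $|A_v|-|N_v|\ge1$.

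Couple the erasure sets at parameters $x$ and $x+\sigma$ by independent uniform labels. Let $Z$ consist of the newly erased variables that are simple at parameter $x$ and have no other new erasure within distance $4b$. Then

$$
\mathbb E|Z|/n\ge\sigma h_b(x)-\sigma^2\Delta^{4b+1}.
$$

The sets $A_v$, $v\in Z$, are disjoint. Adding them to the stopping set at parameter $x$ raises its excess by at least $|Z|$, and the resulting set is erased at parameter $x+\sigma$. Consequently

$$
\sigma h_b(x)\le D_\Gamma(x+\sigma)-\tfrac1n\mathbb E_x f(S(\omega))+\sigma^2\Delta^{4b+1}.
$$

Integrate over $0\le x\le\epsilon-\sigma$. Since $D_\Gamma$ is nonnegative and nondecreasing, the integral of $D_\Gamma(x+\sigma)-D_\Gamma(x)$ is at most $\sigma D_\Gamma(\epsilon)$. Together with (3), this gives

$$
\int_0^\epsilon h_\Gamma^{\rm BP}\le D_\Gamma(\epsilon)+\frac\tau\sigma+\sigma\Delta^{4b+1}+\sigma+\frac1b+\tau .
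$$

This bound is immediate if $\epsilon<\sigma$. Choose $b$, then $\sigma$, then $\tau$. ∎

A *$t$-local rule* marks vertices in a cover of $H$. Its decision at a vertex depends only on the ball of radius $t$, the projection of that ball to $H$, and the erasures in it. The rule itself may depend on $H$, on edge labels of $H$, and on $\epsilon$. A *section* contains one preimage of each vertex of $H$. Every finite cover is a disjoint union of sections.

**Lemma 2.3 (Local rules).** Assume (S1), and fix $t$. Suppose that a $t$-local rule marks $\gamma M$ vertices of $H$ in expectation under the BEC$(\epsilon)$. In any section of any cover, the number of marked vertices has mean $\gamma M+o(M)$ and variance $O(M)$. The estimates are uniform in the rule, the cover, the section, and $\epsilon$. They also hold if the erasures are pulled back from independent erasures on an intermediate cover.

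*Proof.* A ball of $H$ that is a tree lifts isomorphically, with independent erasures. Its center therefore has the same marking probability in the cover and in $H$. Condition (S1) bounds the other centers. Two marks are independent when their projections are more than $2t$ apart, which bounds the variance. ∎

Below, $o(1)$ refers to $M\to\infty$ with the other chosen constants fixed. It is always uniform in $\epsilon$ and in the cover.

## 3. Auction prices and flat-boundary advancement

This section supplies Steps 2 and 3. One auction is used three times: to find the reference set, to order its complement, and to certify that ties are sparse.

### 3.1 A local auction

**Definition 3.1 (Auction).** In a bipartite graph of maximum degree at most $\Delta$, give each left vertex $\mu$ tokens and each right vertex $\mu'$ slots. Edges have costs $g_{xy}\in[-W,W]$, where $W\ge1$. Fix an increment $0<\kappa\le1$ and a cap $\Pi=3W(q+1)$, where $q\ge1$ is an integer.

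Initially all tokens are unplaced and all slot prices are zero. For a right vertex $y$, let $p(y)$ be its lowest slot price. For a left vertex $x$, put

$$
p(x)=\min_{y\in\partial x}\{g_{xy}+p(y)\},
$$

with $p(x)=\Pi$ if $x$ is isolated. An unplaced token of $x$ is *active* if $p(x)<\Pi$. In each round, every active token bids for a slot attaining this minimum. Each slot that receives bids accepts one, releases its previous token, and raises its price by $\kappa$.

We break ties by fixed orders on the underlying edges and vertices of $H$ and on token and slot numbers. A fixed number of rounds is then a local computation on every cover.

For $s\in\{3W,6W,\ldots,3qW\}$, let $U_s$ be the set of left vertices with $p(x)>s$. Let $B_s$ be the set of left vertices that have an active token or satisfy $s-3W<p(x)\le s$.

**Lemma 3.2 (Auction bounds).** The following statements hold.

**(a)** At all times $|p|\le\Pi+2W+1$. Every edge satisfies $g_{xy}+p(y)-p(x)\ge0$. This quantity is at most $\kappa$ if $y$ holds a token of $x$.

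**(b)** A left vertex outside $U_s\cup B_s$ has all its tokens placed outside $\partial U_s$. In a finite graph, the number of unplaced tokens is at most

$$
\mu|U_s|-\mu'|\partial U_s|+\mu|B_s|.
$$

**(c)** For every $\xi>0$ there is $q$, independent of $\kappa$, and then a number of rounds, such that the average of $\mu|B_s|$ over $s$ is at most $\xi n'$ in every graph with $n'$ vertices.

*Proof.* A slot receives a bid only when its price is below $\Pi+W$. This gives the bound on $|p|$. When a token is accepted, its edge cost plus the new slot price equals the previous value of $p(x)$ plus $\kappa$. That slot price stays fixed while the token remains, and $p(x)$ never decreases. This proves (a).

If $y\in\partial U_s$, then $p(y)>s-W>0$, so all its slots are occupied. By (a), their tokens belong to vertices of price greater than $s-2W-\kappa\ge s-3W$. A vertex outside $U_s\cup B_s$ has price below $\Pi$ and no active token, so all its tokens are placed. Thus every unplaced token belongs to $U_s\cup B_s$, and at least $\mu'|\partial U_s|$ tokens of this set are placed. This proves (b).

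The number of active tokens never increases, because each acceptance releases at most one token. A slot receives at most $\mu\Delta$ bids in a round, and there are at most $2\mu'n'\Pi/\kappa$ price increases in total. After $t$ rounds, at most $2\mu\mu'\Delta n'\Pi/(\kappa t)$ tokens are active. The $q$ price bands are disjoint, so their average size is at most $n'/q$. Choosing $q$ and then $t$ proves (c). ∎

### 3.2 The reference set

For $R\subseteq\omega$, the *reduced graph* consists of the variables in $\omega\setminus R$ and the checks outside $\partial R$.

**Lemma 3.3 (Reference set).** Fix an integer $k\ge1$ and $\xi>0$. For every $H_M$ and $\epsilon$, there is a local rule selecting $R=R(\omega)\subseteq\omega$, of radius depending only on $\Delta,k,\xi$, with the following properties.

**(a)** In the reduced graph of $H$,

$$
\mathbb E\max_U\{(k+1)|U|-k|\partial U|\}\le\xi M .
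$$

**(b)** In every finite cover with $n$ variables,

$$
\mathbb E[\operatorname{def}(\omega)-f(R)]\le(1/k+\xi+o(1))\,n .
$$

*Proof.* Run the auction between erased variables and checks, with $\mu=k+1$, $\mu'=k$, zero costs, and $W=\kappa=1$. The graph $H$ has at most $(\Delta+1)M$ vertices. By Lemma 3.2(c), we can choose the auction parameters and a deterministic $s$ such that $(k+1)\mathbb E|B_s|\le\xi M$ on $H$. Put $R=U_s$.

Every variable of the reduced graph outside $B_s$ has all its tokens placed in that graph. Hence $(k+1)(|U|-|B_s|)\le k|\partial U|$ there, proving (a).

In a finite cover, let $z$ be the number of unplaced tokens. Every $U\subseteq\omega$ satisfies $(k+1)|U|-z\le k|\partial U|$. Lemma 3.2(b) therefore gives

$$
k\operatorname{def}(\omega)\le z\le kf(R)+|R|+(k+1)|B_s|.
$$

Apply Lemma 2.3 (local rules) to $B_s$ to obtain (b). ∎

The expected excess of $R$ per variable is the same in all finite covers, up to $o(1)$. Since $f(R)\le\operatorname{def}(\omega)$ and $k,\xi$ are arbitrary, any two finite covers satisfy

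$$
D_\Gamma(\epsilon)\le D_{\Gamma'}(\epsilon)+o(1)\le\mathsf H_{\Gamma'}(\epsilon)+o(1).
\tag{4}
$$

By Theorem 2.2 (area criterion), it remains to construct lifts with a small gap.

### 3.3 Two sparsity bounds

Let $G$ be the infinite lift of $H$ over $\mathbb Z^d$ with offsets $\mathbf a_e\in Q_w$. The second coordinate of a vertex is its *position*. Each position contains $M$ variables. Put $W=w\sqrt d$.

Call the offsets *$\beta$-spread* if, for every unit vector $\mathbf u$ and every real function $p$ on the vertices of $H$, the edges $e=vc$ satisfying

$$
|\mathbf u\cdot\mathbf a_e+p(c)-p(v)|\le1
\tag{5}
$$

form a $\beta$-sparse graph.

**Lemma 3.4 (Random offsets are spread).** Fix $d\ge1$ and $\beta>0$. For all $w$ above a constant depending only on $\Delta,d,\beta$, independent uniform offsets on a locally sparse sequence are $\beta$-spread with probability $1-o(1)$.

*Proof.* If the property fails, the edges satisfying (5) contain a connected graph with $j$ vertices and more than $(1+\beta)j$ edges. By (S2), $j>\alpha M$. Choose a spanning tree and $\lceil\beta j\rceil$ further edges. There are at most $(\Delta+1)M\Delta^{2j}2^{\Delta j}$ such choices in $H$.

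Replace $\mathbf u$ by a member $\mathbf u'$ of a fixed finite $1/W$-net of the unit sphere, and put $p'=\lfloor p\rfloor$. The chosen edges satisfy

$$
|\mathbf u'\cdot\mathbf a_e+p'(c)-p'(v)|<3.
$$

Normalize $p'$ to vanish at a root. Given the tree offsets, there are at most $6^j$ possibilities for $p'$ on the tree. Some coordinate of $\mathbf u'$ has absolute value at least $1/\sqrt d$. For each possibility, the further edges therefore satisfy the inequality independently, each with probability at most $\lambda_w=(6\sqrt d+1)/(2w+1)$.

The failure probability is at most

$$
O(M)\sum_{j>\alpha M}\bigl(6\Delta^22^\Delta\lambda_w^\beta\bigr)^j .
$$

Take $w$ large enough that the expression in parentheses is at most $1/2$. ∎

**Lemma 3.5 (Small sets in a bounded window).** Assume (S2), and fix $\beta>0$ and an integer $\nu\ge1$. There is $\alpha'>0$ such that, for large $M$, every set $U$ of at most $\alpha'M$ vertices of $G$ occupying at most $\nu$ positions spans at most $(1+\beta)|U|$ edges.

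*Proof.* Apply (S2), with parameter $\beta/\nu$, to the components of the subgraph of $H$ induced by the projection of $U$. After deleting at most $\beta|U|/\nu$ edges, every component has at most one cycle. Orient the remaining edges with outdegree at most one. Lifting this orientation shows that they have at most $|U|$ preimages inside $U$. Each deleted edge has at most $\nu$ preimages inside $U$. ∎

### 3.4 Advancement

For a set $S$ of variables, call $v\in S$ *loose* if some check has $v$ as its only neighbor in $S$. A stopping set has no loose variables. Given $R$ and $\eta$, call a position *clear* if it contains at most $\eta M$ variables of $S\setminus R$.

**Proposition 3.6 (Flat-boundary advancement).** Fix a locally sparse sequence and integers $d,k,w\ge1$. Put $\beta=1/(4k+1)$, and suppose that the offsets are $\beta$-spread. For every sufficiently small $\eta>0$, there are $0<\xi<\eta$ and integers $J,t$, independent of $M$, $\epsilon$, and the offsets, with the following property.

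Let $R$ be given by Lemma 3.3 with parameters $k$ and $\xi/4$. For every position $\mathbf i$ and unit vector $\mathbf u$, there is an event $\mathcal E(\mathbf i,\mathbf u)$, determined by the erasures in $Q_{J+wt}(\mathbf i)$, whose probability is $1-o(1)$ uniformly. For large $M$, on this event, position $\mathbf i$ is clear for every $S\subseteq\omega$ such that:

1. each position in $Q_J(\mathbf i)$ has at most $\xi M$ loose variables;
2. each $\mathbf j\in Q_J(\mathbf i)$ with $\mathbf u\cdot(\mathbf j-\mathbf i)\le-2$ is clear.

The erasures may be independent on $G$ or pulled back from an intermediate cover.

The set $S$ is arbitrary and may depend on all the noise. The hypothesis and the conclusion use the same tolerance $\eta$. These two features allow the proposition to be applied any number of times at fixed $M$.

*Proof.* We may take $\mathbf i=0$.

**Constants.** Put $K=4(k+1)\Delta$ and $\lambda=K/(K+1)$. Choose an integer $m\ge1$ such that

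$$
\lambda^m\nu\le\tfrac12,\qquad \nu=(4wm+1)^d .
$$

Set $\Lambda=K\nu$, and take $\alpha'$ from Lemma 3.5 for $\beta,\nu$. Require

$$
(\Delta+1)\nu(4\Lambda+2)\eta\le\alpha',\qquad \xi=\frac{\eta}{12\Lambda}.
\tag{6}
$$

Choose $n_0$ with $2^{-n_0}\le\min\{\eta,1/(8\Lambda+4)\}$, and put $\rho=4wmn_0$.

**Prices.** Run a second auction on the reduced graph, with $\mu=k+1$, $\mu'=k$, and costs $g_e=\mathbf u\cdot\mathbf a_e$. By Lemmas 3.2(b,c) and 3.3(a), there is a cap $\Pi$, independent of $\kappa$, for which sufficiently many rounds leave at most $\xi M/2$ tokens unplaced on $H$ in expectation. Define

$$
P=\lceil\Pi+2W+1\rceil,\qquad J=(2P+3)\rho,\qquad \kappa=\xi/(2J+1)^d,
$$

and then fix this number of rounds. Call an edge of the reduced graph *tight* if $g_e+p(c)-p(v)<1$.

**A local certificate of sparsity.** On $H$, the tight edges form a $\beta$-sparse graph, because the offsets are spread. Run a third auction with zero costs. Its left vertices are the tight edges, each with $4k+1$ tokens. Its right vertices are their endpoints, each with $4k+2$ slots. Sparsity gives $(4k+1)|U|-(4k+2)|\partial U|\le0$ for every left set on $H$. By Lemma 3.2(b,c), a bounded number of rounds leaves at most $\xi M/4$ tokens unplaced there.

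Perform the same computations on $G$. Call a variable *defective* if it has an unplaced token in the second auction, or meets a tight edge with an unplaced token in the third. This is a $t$-local rule for some fixed $t$. On $H$ it marks at most $3\xi M/4$ variables in expectation.

Let $\mathcal E(0,\mathbf u)$ be the event that each position in $Q_J$ has at most $\xi M$ defective variables. Lemma 2.3 and Chebyshev's inequality give it probability $1-o(1)$. Counting tokens and slots also shows that every finite set $F$ of tight edges of $G$ with no defective endpoint satisfies

$$
|F|\le(1+\beta)\,|\{\text{endpoints of }F\}|.
\tag{7}
$$

The rest of the proof is deterministic on $\mathcal E(0,\mathbf u)$.

**Levels.** A vertex $x$ of the reduced graph at position $\mathbf j$ has height $T(x)=\mathbf u\cdot\mathbf j+p(x)$, with $p$ taken from the second auction. Lemma 3.2(a) gives $T(v)\le T(c)$ on every edge. It also gives $T(c)\le T(v)+\kappa$ when $c$ holds a token of $v$.

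Choose $\theta\in[0,1)$ so that at most $\xi M$ variables in $Q_J$ have fractional part $\{T(v)+\theta\}\ge1-\kappa$. This is possible by averaging over $\theta$. Define the level of $x$ to be $\lfloor T(x)+\theta\rfloor$.

Call a variable *bad* if it is defective, is loose, or has such a fractional part. Each position in $Q_J$ has at most $3\xi M$ bad variables. The tokens of every other variable of the reduced graph lie at checks of its own level. Let $A_l$ be the set of variables in $S\setminus R$ of level at most $l$.

**The counting inequality.** Let $X\subseteq A_l$ be finite, with $z$ bad variables. Let $X'$ be the set of checks holding tokens of its other variables. Let $y$ be the number of variables in $A_l\setminus X$ adjacent to $X'$. Suppose that the number of edges between $X$ and $X'$ satisfies

$$
e(X,X')\le(1+\beta)(|X|+|X'|)+\Delta z.
\tag{8}
$$

We claim that

$$
|X|\le K(z+y).
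\tag{9}
$$

A check in $X'$ meets a variable of $S$ that is not loose, so it has at least two neighbors in $S$. These neighbors lie outside $R$, and their levels are at most that of the check. They therefore lie in $A_l$. Hence $2|X'|\le e(X,X')+\Delta y$. Substituting (8) and $\beta=1/(4k+1)$ gives

$$
k|X'|\le(k+\tfrac12)|X|+(k+\tfrac14)\Delta(z+y).
$$

On the other hand, counting tokens gives $(k+1)(|X|-z)\le k|X'|$. The two inequalities imply (9).

Condition (8) holds in two cases.

- **Case I:** all variables of $X$ have level $l$. Then $X'$ also has level $l$, all edges between the two sets are tight, and (7) applies.
- **Case II:** $X$ lies in a cube of radius $2w(m-1)$ and $(\Delta+1)|X|\le\alpha'M$. Then Lemma 3.5 applies to $X\cup X'$.

**Contraction.** Let $Y$ be either $A_l\setminus A_{l-1}$ or $A_l$. Suppose that every position of $Q_{2wm}(\mathbf j)\subseteq Q_J$ has at most $xM$ variables of $Y$. Suppose also that, at each such position, the number of bad variables plus the number in $A_l\setminus Y$ is at most $\zeta M$. If $Y=A_l$, assume in addition that $x\le(4\Lambda+2)\eta$.

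Put $x_q=|Y\cap Q_{2wq}(\mathbf j)|$. For $0\le q<m$, inequality (9) applies to $X=Y\cap Q_{2wq}(\mathbf j)$, by Case I or by Case II and (6). Variables sharing a check have positions at most $2w$ apart in the supremum norm. Thus

$$
x_q\le K(\nu\zeta M+x_{q+1}-x_q),\qquad\text{that is,}\qquad x_q\le\lambda(\nu\zeta M+x_{q+1}).
$$

Iterating from $x_m\le\nu xM$ gives

$$
x_0\le(x/2+\Lambda\zeta)M.
\tag{10}
$$

**Advancing one level.** Suppose that $A_{l-1}$ has at most $\eta M$ variables at each position of $Q_r$, where $\rho\le r\le J$. Apply (10) $n_0$ times to $Y=A_l\setminus A_{l-1}$, starting from $x=1$ and using $\zeta=2\eta$. Each application reduces the radius by $2wm$. On $Q_{r-\rho/2}$, the new level has at most $(4\Lambda+1)\eta M$ variables per position. Therefore $A_l$ has at most $(4\Lambda+2)\eta M$ there.

Now apply (10) $n_0$ times to $Y=A_l$, with $\zeta=3\xi$. The bound evolves by $x\mapsto x/2+\eta/4$, so it stays in the allowed range and ends at most $\eta$. Hence $A_l$ has at most $\eta M$ variables at each position of $Q_{r-\rho}$.

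Start at $l=-P-3$ and $r=J$. If $\mathbf u\cdot\mathbf j\le-2$, the required bound on $A_l$ at $\mathbf j$ follows from clearness. Otherwise all heights at $\mathbf j$ exceed $-P-2$, and $A_l$ is empty there. After $2P+3$ advances, $A_P$ has at most $\eta M$ variables at position zero. Every variable of $S\setminus R$ at that position has level at most $P$, so the position is clear. ∎

## 4. From flat boundaries to unshortened lifts

We now carry out Step 4. Let $d\ge2$, fix $k$, and take $w$ large enough for Lemma 3.4 with $\beta=1/(4k+1)$. Fix spread offsets and the constants of Proposition 3.6.

### 4.1 Expansion of a ball

Let $\mathcal U$ be a finite net of the unit sphere with mesh $1/(2J\sqrt d)$, and put $r=dJ^2$. Write $B_r(\mathbf z)$ for the lattice points in the closed Euclidean ball. Call $\mathbf z$ *open* if $\mathcal E(\mathbf i,\mathbf u)$ holds for all $\mathbf i\in B_{r+1}(\mathbf z)$ and $\mathbf u\in\mathcal U$. This event has probability $1-o(1)$. It depends only on positions within a fixed distance of $\mathbf z$.

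**Lemma 4.1 (Ball expansion).** Let $S\subseteq\omega$ be a stopping set of $G$. If $\mathbf z$ is open and all positions in $B_r(\mathbf z)$ are clear, then all positions in $B_{r+1}(\mathbf z)$ are clear.

This is the curvature comparison of [6], applied to stopping sets.

*Proof.* Suppose that $b=\|\mathbf i-\mathbf z\|_2\in(r,r+1]$. Put $\mathbf e=(\mathbf i-\mathbf z)/b$, and choose the nearest $\mathbf u\in\mathcal U$. If $\mathbf j\in Q_J(\mathbf i)$ and $\mathbf u\cdot(\mathbf j-\mathbf i)\le-2$, then $\mathbf e\cdot(\mathbf j-\mathbf i)\le-3/2$. Consequently

$$
\|\mathbf j-\mathbf z\|_2^2\le b^2-3b+dJ^2<(b-1)^2\le r^2 .
$$

Every such position is clear, and Proposition 3.6 applies at $\mathbf i$. ∎

### 4.2 A seed supplied by the channel

Let $\Gamma$ be a finite lift as in Theorem 1.3, with $n$ variables. Fix $0<\sigma<1$ and $\epsilon\le1-\sigma$. We generate the channel in two stages. First draw $\omega$ with erasure probability $\epsilon/(1-\sigma)$. Independently, put each variable in a set $\Theta$ with probability $\sigma$. The actual erased set is $\omega'=\omega\setminus\Theta$. The reference set and the open positions are defined from $\omega$ alone.

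**Lemma 4.2 (Spontaneous start).** If $L\ge e^{CM}$, where $C=1+(2r+1)^d\log(1/\sigma)$, then

$$
\mathbb E|S(\omega')\setminus R(\omega)|\le(\eta+o(1))\,n .
$$

*Proof.* Fix a group element $y$, and pull all sets back to $G$ by $(x,\mathbf i)\mapsto(x,y+\pi(\mathbf i))$. The pullback $S$ of $S(\omega')$ is a stopping set. Since $\pi$ is injective on $Q_L$, the random marks there are independent. For large $M$, the reference set at position zero agrees with the reference set at $y$. It suffices to show that zero is clear with probability $1-o(1)$.

Consider the coordinate square $\Sigma=\{-L',\ldots,L'\}^2\times\{0\}^{d-2}$, where $L'=\lfloor L/2\rfloor$. For large $M$, its open events depend only on $Q_L$. If no open nearest-neighbor path joins zero to the boundary of $\Sigma$, then zero is not open or is surrounded by a circuit of non-open sites, with diagonal steps allowed.

There are at most $j8^j$ such circuits of length $j$. Each contains at least $cj$ sites with independent states, where $c>0$ is a constant independent of $M$ and $L$. If $q_M=o(1)$ bounds the probability that a site is not open, the probability of having no path is at most

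$$
q_M+\sum_{j\ge1}j8^jq_M^{cj}=o(1).
$$

Condition on $\omega$, and fix an open path. It contains at least $L'/(2r+1)$ sites with disjoint balls of radius $r$. Independently for these balls, the probability that all their variables lie in $\Theta$ is at least $\sigma^{(2r+1)^dM}$. By the choice of $C$, this happens for some ball with probability $1-o(1)$.

That ball contains no variable of $S$, so its positions are clear. By Lemma 4.1, the ball of radius $r$ about the next site of the path is clear. Following the path back to zero completes the proof. ∎

### 4.3 Completion of Theorem 1.3

Combine (2), Lemma 3.3(b), and Lemma 4.2. For $\epsilon\le1-\sigma$, the integrand in the gap, divided by $n$, is at most $1/k+(\Delta+1)\eta+\sigma+o(1)$. For every $\epsilon$ it is at most $\Delta+1$. Therefore

$$
\operatorname{gap}(\Gamma)\le1/k+(\Delta+1)\eta+(\Delta+2)\sigma+o(1).
$$

Take $\tau$ from Theorem 2.2 with tolerance $\delta/2$, and choose $k\ge4/\tau$. Lemma 3.4 now determines $w_0$ from $\Delta,d,\delta$. For each $w\ge w_0$, choose $\eta$ and $\sigma$ so that the next two terms are each at most $\tau/4$. Condition (S1) passes to covers, so Theorem 2.2 applies for large $M$. Inequality (4) then gives (1).

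The only requirement on the offsets was that they be spread. This event has probability $1-o(1)$ and does not involve $\epsilon$, $L$, or $\pi$. ∎

## 5. Independent uniform shifts

Step 5 transfers a bounded number of decoding iterations from a coupled ring to a code with uniform shifts.

### 5.1 A coupled ring inside a cyclic lift

For integer offsets $a_e$, let $\Gamma_L$ be the lift of $H$ over $\mathbb Z/L\mathbb Z$. Let $\Gamma$ be the lift with independent uniform shifts $s_e\in\mathbb Z/N\mathbb Z$.

**Lemma 5.1 (Approximate projection).** Fix $H$, the offsets, positive integers $L,t$, and $\chi>0$. With probability tending to one as $N\to\infty$, the shifts admit a random map $\phi:\mathbb Z/N\mathbb Z\to\mathbb Z/L\mathbb Z$ with the following properties. Each $\phi(y)$ is uniform. If the ball of radius $t$ about $v$ in $H$ is a tree, then, with probability at least $1-\chi$, the map $(x,y')\mapsto(x,\phi(y'))$ carries the corresponding ball about $(v,y)$ isomorphically onto the ball about $(v,\phi(y))$ in $\Gamma_L$.

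*Proof.* Put $\gamma=\chi/(2Lt)$. We first find an integer $q$ such that, for every edge, $qs_e/N$ is within $\gamma$ of $a_e/L$ modulo one.

Let $E$ be the edge set of $H$. On $(\mathbb R/\mathbb Z)^E$, choose a continuous function $\psi\ge0$ of integral one, supported in this neighborhood of $(a_e/L)_e$. Approximate it uniformly within $1/3$ by a real trigonometric polynomial. The average of a character $\mathbf b\ne0$ over the points $(qs_e/N)_e$, $0\le q<N$, vanishes unless $\sum_eb_es_e\equiv0\pmod N$. This congruence has probability at most $\|\mathbf b\|_\infty/N$.

Only finitely many characters occur in the polynomial. With probability tending to one, its average therefore equals its integral. The average of $\psi$ is then at least $1/3$, so a suitable $q$ exists.

For $\theta$ uniform on $[0,1)$, put $\phi(y)=\lfloor L\{qy/N+\theta\}\rfloor$. With probability at least $1-2Lt\gamma$, the number $L\{qy/N+\theta\}$ is more than $Lt\gamma$ from an integer. Along every path of length at most $t$ from $(v,y)$, the map $\phi$ then changes by exactly the signed offsets. This gives the stated isomorphism. ∎

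Shorten a set of positions in $\Gamma_L$, and shorten their preimages under $\phi$ in $\Gamma$. Consider any quantity in $[0,1]$ determined by a variable's ball of radius $t$, its projection to $H$, and its shortening marks. Its average over $\phi$ and the variables of $\Gamma$ differs from its average on $\Gamma_L$ by at most

$$
\chi+o(1),
\tag{11}
$$

where the last term comes from (S1).

### 5.2 Completion of Theorem 1.4

Use Proposition 3.6 with $d=1$. Spread offsets exist for large $w$ and $M$ by Lemma 3.4. Fix $0<\sigma<1$, put $L=\lceil J/\sigma\rceil$, and let $Z$ consist of the variables of $\Gamma_L$ at positions $0,\ldots,J-1$. Draw $\omega$ on all variables, and let $S_j$ be the set left after $j$ parallel peeling rounds from $\omega\setminus Z$.

Each round removes all loose variables. Among the first $t_1=\lceil L/\xi\rceil$ rounds, one removes at most $\xi M$ variables. Thus some $S_j\supseteq S_{t_1}$ has at most $\xi M$ loose variables. Pull it back to $G$. With probability $1-o(1)$, all the events $\mathcal E(i,1)$ with $J\le i<L$ hold. Positions $0,\ldots,J-1$ are clear, and Proposition 3.6 clears the others in order. Hence

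$$
\mathbb E|S_{t_1}\setminus R(\omega)|\le(\eta+o(1))LM
$$

for every $\epsilon$.

Membership in $S_{t_1}\setminus R$ is determined by a ball whose radius is independent of $M$ and $\epsilon$. Apply Lemma 5.1 and (11) with this radius and $\chi=\eta$. On $\Gamma$, the shortened fraction has mean $J/L\le\sigma$ over $\phi$. Also $S(\omega\setminus Z)\subseteq S_{t_1}$. Some single choice of $\phi$ therefore satisfies

$$
\frac{|Z|}{n}+\frac1n\int_0^1\mathbb E|S(\omega\setminus Z)\setminus R(\omega)|\,d\epsilon\le\sigma+2\eta+o(1),
\qquad n=MN.
$$

Let $\Gamma^\circ$ be the shortened graph. Inequality (2) and Lemma 3.3(b) give

$$
\operatorname{gap}(\Gamma^\circ)\le\frac{n}{n-|Z|}\bigl(1/k+\eta+\Delta(\sigma+2\eta)+o(1)\bigr).
$$

Moreover, $D_{\Gamma^\circ}\le D_\Gamma+|Z|/(n-|Z|)$. Choose $k$ large, then $w$, then $\eta$ and $\sigma$ small, and finally $M$ large. Theorem 2.2 and (4) show that $\Gamma^\circ$ is $\delta$-saturated, with $|Z|\le\delta n$. ∎

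### 5.3 Regular codes on other channels

Lemma 5.1 does not involve the channel. It therefore transfers known coupled-ensemble results to uniform shifts.

**Proposition 5.2 (Symmetric channels).** Let $(H_M)$ be $(d_v,d_c)$-regular and satisfy (S1). Fix a binary-input memoryless symmetric channel. Suppose that, for some $w$, density evolution of the terminated coupled ensemble with offsets uniform on $\{0,\ldots,w-1\}$ converges to perfect decoding at every chain length. Then, for every $\delta>0$ and all large $M$, the following holds with probability tending to one as $N\to\infty$. Shortening at most a fraction $\delta$ of the uniform-shift lift gives average bit-error probability at most $\delta$ after a number of sum-product iterations independent of $M$ and $N$.

The density-evolution hypothesis holds below the potential threshold by [4, Theorem 44].

*Proof.* Fix a small $\sigma>0$ and $L\ge w/\sigma$. Shorten $w-1$ consecutive positions of the ring, and choose the offsets independently from $\{0,\ldots,w-1\}$. No check meets both ends of the remaining chain. After averaging over offsets, messages on tree neighborhoods follow the stated density evolution.

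Choose an iteration count for which its bit-error probability is below $\sigma$. For large $M$, some choice of offsets then has average error probability below $2\sigma$, counting shortened variables as correct. By (11), with $\chi=\sigma$, some $\phi$ makes the sum of the shortened fraction and the average error probability on $\Gamma$ at most $5\sigma$. Normalize by the remaining variables, and take $\sigma$ small. ∎

## 6. Discussion

For a locally sparse sequence, Hall deficiency is asymptotically the same in all covers and bounds their conditional entropies from below. Theorem 1.3 shows that BP attains this bound on unshortened quasi-cyclic lifts. Theorem 1.4 shows that almost every sufficiently long cyclic lift attains it after a small shortening. The computation tree still describes every fixed number of iterations on an unshortened lift, but it need not describe the point at which the decoder stops.

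The sufficient circulant size in Theorem 1.3 is exponential in $M$, and Theorem 1.4 gives no explicit bound on $N$. At a fixed base graph, the guarantee has a positive tolerance $\delta$. No block-erasure estimate is proved.

We have not removed the shortening from Theorem 1.4. With independent shifts, the large-$N$ limit has one spatial dimension for each independent cycle of the base graph. In some directions almost all offsets vanish, so the spread condition fails, and Lemma 3.5 is not available in a window of size independent of $M$. Whether the channel alone can start global decoding in that ensemble remains open.
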